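# Limits of Level Selection for the Wavelet-Based LASSO in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

The wavelet-based LASSO has two tuning parameters, a penalty and a primary decomposition level, and both are usually chosen for prediction. We show that this can conflict with estimating the coefficient function. We assume Gaussian errors, compactly supported wavelets, and a number of wavelet coefficients between the sample size $n$ and a power of $n$. For every piecewise analytic coefficient function that is not a piecewise polynomial of low degree, and every small $\tau>0$, we construct a predictor distribution under which some tuning has prediction error at most $n^{-1+\tau}$, yet every tuning with prediction error below $n^{-2/3-\tau}$ has diverging integrated squared error. The exponent $2/3$ is exact. For the same functions, cross-validation over a suitable penalty grid is consistent for all bounded nondegenerate predictor distributions if and only if the levels searched stay bounded. We also bound the risk of a nonrandom tuning from below. With Brownian bridge predictors and a bounded nonzero coefficient function, mean square consistency allows only $o(n^{1/3})$ scaling functions.

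**Key Words:** Cross-validation; Functional data analysis; Inconsistency; Lower bounds; Primary decomposition level.

## 1. INTRODUCTION

A regression of a scalar on a curve is often fitted both to predict new responses and to learn which parts of the curve matter. We consider the model

$$y_i=\int_0^1X_i(t)\omega(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

in which the second task is that of estimating $\omega$. In spectroscopy, for example, peaks in the estimate are read as informative wavelengths.

Zhao, Ogden, and Reiss (2012), hereafter ZOR, estimated $\omega$ by the LASSO (Tibshirani 1996) in a wavelet basis. The basis depends on a primary decomposition level, which they selected together with the penalty by cross-validation (CV). Their consistency theorem covers a given basis, a nonrandom penalty, and a number of coefficients $N$ much smaller than $n$. In simulations with a smooth $\omega$, their method predicted better than splines but estimated worse. They suggested that CV sometimes picks too high a level, and reported that restricting the level helped. Weighted and elastic net versions were later developed by Zhao, Chen, and Ogden (2015) and Reiss et al. (2015).

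Several limitations of the LASSO are known. Tuning for prediction can select the wrong variables (Leng, Lin, and Wahba 2006), and Yang (2005) proved a general conflict between selection consistency and minimax prediction. Dalalyan, Hebiri, and Lederer (2017) and Zhang, Wainwright, and Jordan (2017) gave designs on which every penalty predicts slowly. Closest to our work, Pathak and Ma (2024) gave diagonal designs on which every penalty estimates poorly. In the last three articles the basis is given, and the design is chosen anew for each $n$. In the positive direction, Koltchinskii and Minsker (2014) proved fast prediction rates for an $L^1$ penalty on $\omega$ itself, which resembles the wavelet penalty at a high primary level.

In this article the predictor distribution is fixed, and the family of fits contains both consistent estimators and nearly parametric predictors. The difficulty is that no fit is both. Our contributions, under the assumptions of Section 3, are as follows. First, we construct this conflict for a large class of coefficient functions, including the smooth test function of ZOR, and show that it begins exactly at the prediction exponent $2/3$. Second, we show that the restriction they proposed is necessary and sufficient for CV to be consistent under all bounded nondegenerate predictor distributions. Finally, we give a lower bound on the cost of a high level that applies to the predictors in their simulation.

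Section 2 describes the estimator, and Section 3 states the results. Section 4 presents the construction and the Brownian bridge example. Section 5 contains some discussion. Proofs are in the Appendix.

## 2. WAVELET-BASED LASSO

### 2.1 Wavelet Notation

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis, with $\int\phi=1$. Let $\phi_{lk}$ and $\psi_{lk}$, $0\le k<2^l$, be their normalized dilates and translates, periodized on $[0,1]$. Write $V_l$ for the span of the $\phi_{lk}$ and $P_l$ for the orthogonal projection onto it. We use the identity $\sum_k\phi_{lk}=2^{l/2}$. The inner product and norm of $L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

We denote the primary level, called $j_0$ by ZOR, by $j$. The $\ell_1$ norm of the coefficients in the corresponding basis is

$$|f|_j=\sum_k|\langle f,\phi_{jk}\rangle|+\sum_{l\ge j}\sum_k|\langle f,\psi_{lk}\rangle|.$$

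### 2.2 The Estimator and Its Errors

We observe the first $N=2^J$ coefficients of each $X_i$ exactly, and collect them in an $n\times N$ matrix $Z$. For $\mu>0$ and $0\le j<J$, a *fit* is

$$\hat\omega_{\mu,j}\in\operatorname*{argmin}_{f\in V_J}\ \frac1{2n}\sum_{i=1}^n(y_i-\langle X_i,f\rangle)^2+\mu|f|_j. \tag{2}$$

This is the estimator of ZOR with $\lambda=n\mu$. As in their article, the scaling coefficients are penalized.

Put $\|f\|_\Sigma^2=E\langle X,f\rangle^2$ and $\|f\|_n^2=n^{-1}\sum_i\langle X_i,f\rangle^2$, where $X$ is a new predictor. The prediction error of $f$ is $R(f)=\|f-\omega\|_\Sigma^2$, and its integrated squared error (ISE) is $\|f-\omega\|^2$. An estimator is *consistent* if its ISE tends to zero in probability.

### 2.3 Choice of the Tuning Parameters

We use $K$-fold CV with fixed $K\ge2$ and fold sizes differing by at most one. The candidate penalties are the powers of $2$ in $[\mu_{\min},1]$, where $\mu_{\min}\le n^{-1/2}$ for large $n$ and $\log(1/\mu_{\min})=O(\log n)$. The candidate levels are $0,\dots,\bar j_n$, for a nonrandom *cap* $\bar j_n<J$. The *CV estimator* is the fit to all the data at a pair minimizing the total squared validation error.

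## 3. CONSISTENCY AND INCONSISTENCY OF THE TUNED ESTIMATOR

We use the following assumptions.

B1. The $X_i$ are iid. The $\varepsilon_i$ are iid $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the $X_i$.

B2. The law of $X$ is *admissible*: $\|X\|\le M$ for a constant $M$, and $\|f\|_\Sigma>0$ for all $f\ne0$.

B3. $\phi$ and $\psi$ are bounded and supported in $[-L,L]$, and $\psi$ has exactly $p\ge1$ vanishing moments.

B4. $n\le N\le n^b$ for a constant $b$.

B5. $|\omega|_0<\infty$ and $\|\omega-P_l\omega\|^2=O(2^{-l})$.

B6. $[0,1]$ splits into finitely many intervals, on each of which $\omega$ agrees with a function analytic on a neighborhood of the closed interval. At least one of these functions is not a polynomial of degree less than $p$.

Assumption B6 implies B5. Indeed, at level $l$ a bounded number of coefficients are $O(2^{-l/2})$ and the rest are $O(2^{-3l/2})$. The smooth test function of ZOR is a polynomial of degree 78 and their wavelet has $p=8$, so B6 holds in that example.

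**Theorem 1.** *Assume B1, B3, B4, and B6, and let $0<\tau\le1/10$. There are an admissible law, not depending on $n$, and a constant $c>0$ such that the following hold with probability tending to one.*

*(a) Some fit with $2^j\le n^\tau$ has $R\le n^{-1+\tau}$.*

*(b) Simultaneously for all $\mu>0$ and $0\le j<J$,*
$$R(\hat\omega_{\mu,j})\le n^{-2/3-\tau}\quad\Longrightarrow\quad\|\hat\omega_{\mu,j}-\omega\|^2\ge n^c.$$

*(c) If $2^{\bar j_n}\ge n^\tau$, and in particular if all levels are searched, the CV estimator has ISE at least $n^c$.*

Part (b) applies to every tuning rule, including one that knows $\omega$. The next theorem shows that its exponent cannot be lowered, and determines which caps are safe.

**Theorem 2.** *Assume B1, B3, B4, and B5, and let $\mu_{\min}=n^{-2/3}\log n$.*

*(a) For every admissible law and fixed $j$, the fit with $\mu=\mu_{\min}$ is consistent and has $R=O_p(n^{-2/3}\log n)$.*

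*(b) If $\bar j_n$ is bounded, the CV estimator is consistent for every admissible law.*

*(c) If $\bar j_n$ is unbounded and B6 holds, there is an admissible law under which the ISE of the CV estimator tends to infinity in probability along a subsequence.*

Parts (a) and (b) follow from known techniques, and serve to show that the negative results are sharp.

Our last result needs neither a special predictor distribution nor B4. Let $T_d$ be the sum of all but the $d$ largest eigenvalues of $Z^TZ/n$.

**Theorem 3.** *Assume B3, and let $\omega\ne0$ be bounded. There are constants $c_0>0$ and $j_\omega$, depending only on $\omega$ and $\phi$, with the following property. Fix the predictors, a penalty $\mu>0$, and a level $j_\omega\le j<J$. Suppose that the errors are iid $N(0,\sigma^2)$ and that (2) has a unique solution for every response vector. Then, with $d=\lfloor c_02^j\rfloor$,*
$$E\|\hat\omega_{\mu,j}-\omega\|^2\ge\min\left\{\frac{\|\omega\|^2}{4},\ \frac{\sigma^2d^2}{nT_d}\right\}.$$

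The bound of ZOR contains a term $N/(n\rho_n)$, where $\rho_n$ is the smallest eigenvalue of $Z^TZ/n$. If $j=J-1$ and $T_d=O(N\rho_n)$, Theorem 3 shows that no nonrandom penalty gives a risk of smaller order than $\min\{1,N/(n\rho_n)\}$.

## 4. EXAMPLES

### 4.1 A Predictor Process on Which the Two Goals Conflict

Assume B3 and B6. Put $\delta=\tau/5$ and $a=(p+1)/\delta$, so that $\delta\le1/50$ and $a\ge100$. Let $(A_l)$ be a positive nonincreasing sequence with

$$A_l\le2^{-al},\qquad A_{2l}\le A_l^2\qquad(l\ge1). \tag{3}$$

Let $\mathcal T$ be the finite set consisting of $0$, $1$, the breakpoints of $\omega$, and the zeros of those pieces that do not vanish identically. Choose a closed interval $I$, disjoint from $\mathcal T$, on which $\omega^{(p)}$ has no zero. By Taylor's formula there is $c_1>0$ such that, for large $l$, every $\psi_{lk}$ supported in $I$ satisfies

$$|\langle\omega,\psi_{lk}\rangle|\ge c_12^{-l(p+1/2)}. \tag{4}$$

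Fix a large constant $D$, specified in Lemma 3, and then a large level $l_0$. At each level $l\ge l_0$, choose an orthonormal basis of $\operatorname{span}_k\psi_{lk}$ and give each of its elements $e$ a scale $s_e$, as follows.

| Type | Directions at level $l$ | Scale $s_e$ |
|---|---|---|
| Edge | The $\psi_{lk}$ with $\operatorname{dist}(k2^{-l},\mathcal T)<D2^{-l}$ | $2^{-\delta l}$ |
| Signal | One $\psi_{lk}$ supported in $I$ | $A_l$ |
| Nuisance | $\lfloor2^{(1-\delta)l}\rfloor$ unit vectors orthogonal to $\omega$ | $2^{-(1+\delta)l/2}$ |
| Faint | Any completion of the basis | $A_{2l}^3$ |

Each nuisance direction is taken from the span of its own pair of wavelets supported in $I$. The pairs are disjoint and exclude the signal and edge wavelets, which is possible for large $l_0$. The constant function and the wavelets below level $l_0$ are also called edge directions, and have scale one.

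The directions form an orthonormal basis of $L^2[0,1]$. Define

$$X=\sum_es_e\xi_e\,e,\qquad \xi_e\ \text{iid uniform on }[-\sqrt3,\sqrt3]. \tag{5}$$

Each level has a bounded number of edge directions, so

$$\sum_{\operatorname{level}(e)\ge l}s_e^2=O(2^{-2\delta l}). \tag{6}$$

Hence the law of $X$ is admissible.

The proofs turn on the level $h$ at which $A_h\asymp n^{-1/3}$. If $j\le h$, the signal wavelet at level $h$ is fitted only when $\mu$ is so small that noise is fitted in the nuisance directions. A higher primary level avoids this, because the penalty on scaling coefficients is linear while their signs stay fixed. Adding a small wavelet inside $I$ then costs nothing. But the same linearity leaves the faint directions unregularized, and noise drives most scaling coefficients to zero. The mass of $\omega$ is then carried by a few tall spikes.

### 4.2 Brownian Bridge Predictors

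The simulations of ZOR use Brownian bridges, whose covariance eigenvalues are $(\pi k)^{-2}$, $k\ge1$. Here $Z$ has a density, so the fits are almost surely unique (see Lemma 2). Approximating each curve by its first $d$ eigenfunctions gives $ET_d\le1/(\pi^2d)$. Thus $T_d\le1/d$ with probability at least $1-\pi^{-2}$.

For bounded $\omega\ne0$, $j\ge j_\omega$, and every nonrandom $\mu$, Theorem 3 gives

$$E\|\hat\omega_{\mu,j}-\omega\|^2\ge c\min\{1,\,8^j/n\},$$

where $c>0$ depends only on $\omega$, $\phi$, and $\sigma$. Mean square consistency of a nonrandom tuning therefore requires $2^j=o(n^{1/3})$, however smooth $\omega$ is.

## 5. DISCUSSION

Under the law of Theorem 1, searching over primary levels improves prediction by a factor close to $n^{1/3}$. Within the family (2), essentially none of that gain is available to a consistent estimator. No other selection criterion can remove the conflict, so the level should be capped when the shape of $\hat\omega$ is to be interpreted.

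The results have some limitations. Theorems 1 and 2 concern $N\ge n$, so they do not contradict the theorem of ZOR. They are asymptotic, and our exponent $c$ is small. The law (5) depends on $\omega$, and its curves are bounded in $L^2$ but need not be continuous. We do not claim that CV is inconsistent for Brownian bridge predictors. It would be useful to identify the familiar processes for which an unrestricted search is safe.

## APPENDIX: PROOFS

Constants $c,C>0$ may change from line to line, but do not depend on $n$ or on the tuning. Inequalities are asserted for large $n$, and "whp" means with probability tending to one.

### A.1 Preliminaries

For a fit $\hat\omega$, write $\Delta=\hat\omega-\omega$ and $R=R(\hat\omega)$. Put $\zeta=n^{-1}\sum_i\varepsilon_iX_i$ and $t_n=(\log n)^2/n$. Comparing the objective at $\hat\omega$ and at any $f\in V_J$ gives

$$\tfrac12\|\Delta\|_n^2+\mu|\hat\omega|_j\le\tfrac12\|f-\omega\|_n^2+\langle\zeta,\hat\omega-f\rangle+\mu|f|_j. \tag{7}$$

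Let $G(v)=n^{-1}\sum_i(\varepsilon_i-\langle X_i,\Delta\rangle)\langle X_i,v\rangle$. The optimality conditions are

$$|G(v)|\le\mu|v|_j\quad(v\in V_J),\qquad G(\chi)=\mu\operatorname{sgn}\langle\hat\omega,\chi\rangle, \tag{8}$$

the latter for each basis function $\chi$ with a nonzero fitted coefficient.

**Lemma 1.** *Under B1, B2, and B4, whp $\|\zeta\|^2\le(\log n)/n$, $\ \sigma^2/2\le n^{-1}\sum_i\varepsilon_i^2\le2\sigma^2$, and*
$$\big|\|f\|_n^2-\|f\|_\Sigma^2\big|\le\tfrac12\|f\|_\Sigma^2+\tfrac12t_n\|f\|^2\quad\text{for all }f\in V_J+\mathbb R\omega. \tag{9}$$

*Proof.* The first two claims follow from Markov's inequality and the law of large numbers.

For (9) we use the matrix Bernstein inequality (Tropp 2012). For iid centered symmetric $q\times q$ matrices $H_i$ with $\|H_i\|\le B$ and $\|EH_i^2\|\le B$, it gives
$$P\Big(\Big\|n^{-1}\sum_iH_i\Big\|>\tfrac12\Big)\le2q\exp(-cn/B).$$
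Let $X_i'$ be the projection of $X_i$ onto $V_J+\mathbb R\omega$, and $\Sigma'$ its second moment matrix. Put $Y_i=(\Sigma'+t_n\mathrm{Id})^{-1/2}X_i'$. Apply the inequality to $H_i=Y_iY_i^T-EY_iY_i^T$, with $B=M^2/t_n$ and $q\le N+1$. ∎

On this event $|\langle\zeta,\Delta\rangle|\le\sqrt2\sigma\|\Delta\|_n$, so (8) gives

$$\mu|\hat\omega|_j=G(\hat\omega)\le C\big(\|\zeta\|+\|\Delta\|_n+\|\Delta\|_n^2\big). \tag{10}$$

### A.2 Fits Under the Law (5)

Consider a sequence of sample sizes $n\to\infty$ and levels $h=h(n)$ with $A_h\asymp n^{-1/3}$. Then $h\to\infty$, and (3) gives $2^h\le Cn^{1/(3a)}$. Put $Q=2^{\delta h/4}$, so that $Q\to\infty$ and $Q\le Cn^{\delta/1200}$.

Write $f_e=\langle f,e\rangle$, so that $\|f\|_\Sigma^2=\sum_es_e^2f_e^2$. With $\xi_{ie}$ denoting the scores of $X_i$, define

$$\gamma_e=n^{-1/2}\sum_i\xi_{ie}\varepsilon_i,\qquad g_e(f)=n^{-1/2}\sum_i\xi_{ie}\langle X_i,f\rangle.$$

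Then $G(e)=n^{-1/2}s_e\{\gamma_e-g_e(\Delta)\}$.

**Lemma 2.** *Whp every fit satisfies*
$$\|\Delta\|_n^2\le CR\log n, \tag{11}$$
*and for all directions $e\in V_J$ and all $f\in V_J+\mathbb R\omega$,*
$$|\gamma_e|\le\log n,\qquad|g_e(f)-\sqrt n\,s_ef_e|\le(\log n)\sum_{e'}s_{e'}|f_{e'}|. \tag{12}$$

*Proof.* When $Z$ has a Lebesgue density, almost surely the LASSO solution is unique and has at most $n$ nonzero coefficients, for all responses and all positive penalties (Tibshirani 2013). Hence $\Delta$ lies in one of at most $JN^n$ fixed subspaces of dimension at most $n+1$.

If $\|f\|_\Sigma=1$, then $E\exp(u\langle X,f\rangle)\le\exp(u^2/2)$ for all $u$. It follows that $E\exp(\langle X,f\rangle^2/4)\le\sqrt2$, and so
$$P(\|f\|_n^2>u)\le2^{n/2}\exp(-nu/4).$$
The $\|\cdot\|_\Sigma$ unit sphere of each subspace has a $1/2$-net of size at most $5^{n+1}$. A union bound with $u=C\log n$ proves (11).

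Given the predictors, $\gamma_e$ is centered normal with variance at most $3\sigma^2$, which gives the first part of (12). For the second, note that $\xi_{ie}\langle X_i,f\rangle$ has mean $s_ef_e$ and is bounded by $3\sum_{e'}s_{e'}|f_{e'}|$. Hoeffding's inequality and a union bound prove the claim when $f$ is a direction in $V_J$ or $f=\omega-P_J\omega$. These functions have disjoint coordinate supports, so the triangle inequality extends the claim to their span. ∎

We work on the events of Lemmas 1 and 2 for the rest of this subsection.

**Lemma 3.** *If $j=2h$ and $\mu\asymp n^{-1/2}\log n$, then whp $R\le n^{-1+3\delta}$.*

*Proof.* We first show that, for suitable $D$, the function
$$u_0=\sum_k\operatorname{sgn}\langle\omega,\phi_{jk}\rangle\,\phi_{jk}$$
is a combination of edge directions.

On each component of $[0,1]\setminus\mathcal T$, either $\omega\equiv0$, or $\omega$ has no zero and $|\omega'(t)/\omega(t)|\le C/\operatorname{dist}(t,\mathcal T)$. Suppose that $\operatorname{dist}(k2^{-j},\mathcal T)\ge D_02^{-j}$ for a large constant $D_0$. Then
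$$\langle\omega,\phi_{jk}\rangle=2^{-j/2}\omega(k2^{-j})\{1+O(1/D_0)\},$$
so this coefficient has the sign of $\omega$ on that component.

Take $D=D_0+2L$. Since $\sum_k\phi_{jk}$ is constant, $u_0$ is constant on the support of every non-edge wavelet below level $j$. It is therefore orthogonal to those wavelets. As $u_0\in V_j$, the claim follows.

Let $F$ be the span of $V_j$ and the edge wavelets with levels in $[j,\lfloor\log_2n\rfloor)$. Its dimension $d$ is at most $Cn^{\delta/3}$. It is spanned by a set of directions, and also by a set of basis functions of (2). Let $f$ be the projection of $\omega$ onto $F$. The nuisance coordinates of $f-\omega$ vanish, and the edge coefficients of $\omega$ at level $l$ are $O(2^{-l/2})$. Hence
$$\|f-\omega\|_\Sigma^2\le A_{2h}^2\|\omega\|^2+C/n\le C/n,$$
and (9) gives $\|f-\omega\|_n^2\le Ct_n$. Since $\|\zeta\|\le\mu/2$, inequality (7) yields $|\hat\omega|_j\le3|f|_j+o(1)$. Thus $\|\Delta\|^2\le Cd$.

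We now use a subgradient of the penalty, as in Koltchinskii and Minsker (2014). Let $u\in F$ have as coefficients the signs of the coefficients of $f$, in the basis of (2). By the first step, $u$ is a combination of edge directions with scales at least $n^{-\delta}$. Hence $|\langle u,v\rangle|\le n^\delta\sqrt d\,\|v\|_\Sigma$ for all $v$.

Write $v=\hat\omega-f=v_1+v_2$, with $v_1\in F$ and $v_2\perp F$. Then
$$|\hat\omega|_j\ge|f|_j+\langle u,v\rangle+|v_2|_j,$$
and (12) gives
$$\langle\zeta,v\rangle\le\sqrt{d/n}\,(\log n)\|v\|_\Sigma+\tfrac12\mu|v_2|_j.$$
Substituting in (7), we obtain $\frac12\|\Delta\|_n^2\le Ct_n+B\|v\|_\Sigma$, where $B=\sqrt d\,(n^{-1/2}\log n+\mu n^\delta)$.

Since $\|v\|_\Sigma\le\sqrt R+Cn^{-1/2}$, inequality (9) gives $R\le CB^2+4B\sqrt R$. Therefore $R\le CB^2\le n^{-1+3\delta}$. ∎

The next lemma uses the tension between columns of different lengths that underlies the example of Pathak and Ma (2024).

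**Lemma 4.** *Whp every fit with $j\le h$ has $R>n^{-2/3-\tau}$.*

*Proof.* Choose $l$ with $2^{(1+\delta)l}\asymp n^{1/3-\delta}$. Then $h<l<J$. The set $\mathcal N$ of nuisance directions at level $l$ has size $\nu\in[n^{1/3-2\delta},n^{1/3}]$.

Let $\Gamma=(n^{-1}\sum_i\xi_{ie}\xi_{ie'})_{e,e'\in\mathcal N}$. By (12), $\|\Gamma-\mathrm{Id}\|\le\nu n^{-1/2}\log n\to0$. Given the predictors, $(\gamma_e)_{e\in\mathcal N}$ is $N(0,\sigma^2\Gamma)$. Hence whp $\sum_{\mathcal N}\gamma_e^2\ge\sigma^2\nu/2$.

Suppose that a fit has $j\le h$ and $R\le n^{-2/3-\tau}$. The signal direction $e$ at level $h$ is one of its basis functions, and (4) gives $s_e^2\omega_e^2\ge cn^{-2/3-\delta}>R$. Its fitted coefficient is therefore nonzero. By (8), (11), and (12),
$$\mu=|G(e)|\le A_h\big(n^{-1/2}\log n+\sqrt3\|\Delta\|_n\big)\le n^{-2/3}.$$

Each $e\in\mathcal N$ has $|e|_j\le\sqrt2$ and $s_e\asymp n^{-1/6+\delta/2}$. Thus (8) gives $|\gamma_e-g_e(\Delta)|\le Cn^{-\delta/2}$. It follows that
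$$c\nu\le\sum_{e\in\mathcal N}g_e(\Delta)^2\le n\|\Gamma\|\,\|\Delta\|_n^2\le CnR\log n.$$
Hence $R\ge cn^{-2/3-2\delta}/\log n$, a contradiction because $\tau=5\delta$. ∎

**Lemma 5.** *Whp every fit with $j>h$ and $R\le n^{-1/4}$ satisfies*
$$\sum_k|\langle\hat\omega,\phi_{jk}\rangle|\ge c\,2^{j/2} \tag{13}$$
*and $\|\Delta\|^2>Q$.*

*Proof.* Let $e_0$ be the signal direction at level $l_0$. The bound on $R$ forces $|\langle\hat\omega,e_0\rangle|\ge c$. Since $e_0\in V_j$ and $|\langle\phi_{jk},e_0\rangle|\le C2^{-j/2}$, inequality (13) follows. We prove the second claim in three steps.

*Step 1: A family of subspaces.* Put $m=2^j$ and $r=\lceil m/Q^2\rceil$, so that $r\ge m^{1-\delta/2}$. Let $U$ be the set of faint directions with levels in $[h/2,j)$. Their scales are at most $A_h^3\le C/n$, and their span has codimension at most $Cm^{1-\delta}$ in $V_j$.

For a set $S$ of $r$ indices and signs $\theta\in\{-1,1\}^S$, define
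$$W=\Big\{v\in\operatorname{span}U\cap\operatorname{span}\{\phi_{jk}:k\in S\}:\ \sum_{k\in S}\theta_k\langle v,\phi_{jk}\rangle=0\Big\}.$$
Its dimension $w$ is at least $r-Cm^{1-\delta}-1\ge r/2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^U$ onto $\{(s_ev_e)_{e\in U}:v\in W\}$. It has rank $w$ and depends only on $(j,S,\theta)$.

*Step 2: The noise is not small on any of them.* Put $\eta=n^{-\delta/20}$ and $\gamma=(\gamma_e)_{e\in U}$. We claim that whp
$$\|\Pi\gamma\|>\eta\sqrt m\quad\text{for all }(j,S,\theta)\text{ with }h<j<J. \tag{14}$$

Ball (1989) proved that a central section of codimension $w$ of the unit cube has volume at most $2^{w/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. Thus any $w$ orthonormal linear combinations of the $\xi_{ie}$ have a joint density bounded by one.

Given the errors, the coordinates of $\Pi\gamma$ in an orthonormal basis are such combinations, multiplied by $(n^{-1}\sum_i\varepsilon_i^2)^{1/2}$. When this factor is at least $\sigma/\sqrt2$, the conditional probability that (14) fails for a given triple is at most
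$$\big(C\eta\sqrt{m/w}\big)^w\le(C\eta Q)^{r/2}.$$
Here we used that the unit ball of $\mathbb R^w$ has volume at most $(C/\sqrt w)^w$.

There are at most $(6Q^2)^r$ pairs $(S,\theta)$. The failure probability at level $j$ is thus at most $(C\eta Q^5)^{r/2}\le2^{-r}$, since $\eta Q^5\to0$. As $r\ge2^{j/2}$, the sum over $j>h$ tends to zero. This proves (14).

*Step 3: The fit is sparse.* Suppose that a fit as in the lemma has $\|\Delta\|^2\le Q$. Split the directions at a level $l$ with $2^l\asymp n^{1/8}$. The Cauchy–Schwarz inequality and (6) give
$$\sum_es_e|\Delta_e|\le2^{l/2}\sqrt R+C2^{-\delta l}\|\Delta\|\le Cn^{-\delta/16}.$$
By (12), $|g_e(\Delta)|\le\eta$ for every $e\in U$.

If the fit has at least $r$ nonzero scaling coefficients, let $S$ index $r$ of them and let $\theta$ be their signs. By (8), $G(v)=0$ for all $v\in W$. This says that $\Pi\gamma=\Pi(g_e(\Delta))_{e\in U}$, which has norm at most $\eta\sqrt m$ and contradicts (14).

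Hence at most $m/Q^2$ scaling coefficients are nonzero. By (13) and the Cauchy–Schwarz inequality, $\|\hat\omega\|\ge cQ$. Since $Q\to\infty$, this contradicts $\|\Delta\|^2\le Q$. ∎

### A.3 Cross-Validation

Let $\bar R(\mu,j)$ be the average prediction error of the $K$ training fits, weighted by validation fold size. Let $(\hat\mu,\hat j)$ be the selected pair. The first lemma is a standard data splitting bound.

**Lemma 6.** *Assume B1, B2, and B4. Suppose that whp every training fit satisfies $E_X\langle X,\Delta\rangle^4\le C(R+R^2)$. Then whp*
$$\bar R(\hat\mu,\hat j)\le3\min\bar R(\mu,j)+4(\log n)^3/n,$$
*where the minimum is over the candidates.*

*Proof.* Put $t=(\log n)^3/n$. Given a training set, the validation average of $(y_i-\langle X_i,\hat\omega\rangle)^2-\varepsilon_i^2$ has mean $R$. Under the moment condition its variance is at most $C(R+R^2)/n$. By Chebyshev's inequality, it is within $R/2+t$ of $R$ except with probability $C/(\log n)^3$.

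There are $O((\log n)^2)$ training fits, so whp all these bounds hold together. Comparing the CV scores of the selected pair and any other pair proves the claim. ∎

**Lemma 7.** *In the setting of Section A.2, if $\bar j_n\ge2h$, then whp the CV estimator has ISE greater than $Q$.*

*Proof.* The training sets have size of order $n$, so Lemmas 1–5 apply to each of them with the same $h$. The moment condition of Lemma 6 holds because $E\langle X,f\rangle^4\le3\|f\|_\Sigma^4$ under (5). The candidates include a pair covered by Lemma 3. Hence whp the first training fit $\tilde\omega$ at $(\hat\mu,\hat j)$ has
$$R(\tilde\omega)\le Cn^{-1+3\delta}\le n^{-9/10}.$$
Lemma 4 gives $\hat j>h$. Applying (10), (11), and (13) to $\tilde\omega$ gives $\hat\mu\,2^{\hat j/2}\le Cn^{-2/5}$.

Now suppose that the fit to all the data has $\|\Delta\|^2\le Q$. Use (7) with $f=P_J\omega$. By B5, $|f|_{\hat j}\le C2^{\hat j/2}$ and $\|f-\omega\|_n^2\le C/n$. Therefore
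$$\|\Delta\|_n^2\le C\big\{n^{-1}+(Q\log n/n)^{1/2}+n^{-2/5}\big\}.$$
By (9), $R\le n^{-1/4}$. This contradicts Lemma 5. ∎

### A.4 Proof of Theorem 1

Take $A_l=2^{-al}$ and $h=\lfloor(\log_2n)/(3a)\rfloor$. Then $A_h\asymp n^{-1/3}$ along the full sequence of sample sizes. Also $2^{2h}\le n^\tau$ and $Q\ge n^{\delta/(13a)}$. Part (a) follows from Lemma 3, part (b) from Lemmas 4 and 5, and part (c) from Lemma 7. ∎

### A.5 Proof of Theorem 2

(a) Fix $j$. We use the projection device of Dalalyan, Hebiri, and Lederer (2017). Let $\Pi$ project $\mathbb R^n$ onto the span of the $\lceil n^{1/3}\rceil$ longest columns of $Z$. The squared column lengths sum to at most $nM^2$, so every column $z$ has $\|z-\Pi z\|\le Mn^{1/3}$.

Conditioning on $Z$ shows that whp $\|\Pi\varepsilon\|^2\le Cn^{1/3}$ and $\max_z|\varepsilon^T(z-\Pi z)|\le Cn^{1/3}\sqrt{\log n}$. Consequently, for all $v\in V_J$,
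$$\langle\zeta,v\rangle\le Cn^{-1/3}\|v\|_n+Cn^{-2/3}\sqrt{\log n}\,|v|_j.$$
Use this in (7) with $f=P_J\omega$. For any fixed $c>0$, uniformly in $\mu\ge cn^{-2/3}\log n$,
$$\tfrac14\|\Delta\|_n^2+\{1-o(1)\}\mu|\hat\omega|_j\le Cn^{-2/3}+\{1+o(1)\}\mu|\omega|_j.$$
Together with (9), this gives
$$|\hat\omega|_j\le|\omega|_j+o(1),\qquad R\le C\mu. \tag{15}$$

Consistency follows from a familiar fact about $\ell_1$ regularization (see Grasmair, Haltmeier, and Scherzer 2008): if $R(f_n)\to0$ and $\limsup|f_n|_j\le|\omega|_j$, then $\|f_n-\omega\|\to0$. To verify it, note that $(f_n)$ is bounded in $L^2$. Every weak limit point has zero prediction error, and so equals $\omega$ by B2. Thus the coefficients converge one by one. Fatou's and Scheffé's lemmas then give $|f_n-\omega|_j\to0$.

(b) Only finitely many levels occur, so whp (15) holds for all candidates, on the full sample and on each training set. If $\omega=0$, this already proves consistency.

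Suppose that $\omega\ne0$. The training fits are bounded in $L^2$, so $E_X\langle X,\Delta\rangle^4\le CR$ and Lemma 6 applies. The first training fit $\tilde\omega$ at the selected pair therefore has $R(\tilde\omega)\to0$ in probability. By the fact above, $\tilde\omega$ is consistent. Thus whp $|\tilde\omega|_{\hat j}\ge\|\omega\|/2$, and (10) shows that $\hat\mu\to0$ in probability. Applying (15) and the same fact to the full sample proves the claim.

(c) Take $\tau=1/10$. Choose sample sizes $n_1<n_2<\cdots$ with
$$\bar j_{n_h}\ge2h,\qquad n_h\ge2^{3ah},\qquad n_{h+1}\ge n_h^2.$$
Then $A_h=n_h^{-1/3}$ satisfies (3). By Lemma 7, whp the ISE at sample size $n_h$ exceeds $2^{\delta h/4}$. ∎

### A.6 Proof of Theorem 3

Let $\hat\beta$ be the fitted coefficient vector and $S$ its support. Uniqueness implies that the columns of $Z_S$ are linearly independent, and that $\hat\beta$ is continuous and piecewise affine in $y$. Almost everywhere, its Jacobian is $(Z_S^TZ_S)^{-1}Z_S^T$ in the rows $S$ and zero elsewhere.

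Let $H$ be the expected Jacobian. Then $ZH$ is an average of orthogonal projections, and its trace is $E|S|$. This is the degrees of freedom identity of Zou, Hastie, and Tibshirani (2007). Gaussian integration by parts gives $E\hat\beta\varepsilon^T=\sigma^2H$. By Bessel's inequality,
$$E\|\hat\omega-\omega\|^2\ge E\|\hat\beta-E\hat\beta\|^2\ge\sigma^2\|H\|_F^2, \tag{16}$$
where $\|\cdot\|_F$ is the Frobenius norm.

Let $\Pi$ project onto the first $\min(d,n)$ left singular vectors of $Z$. Then $\|Z-\Pi Z\|_F^2=nT_d$, and
$$E|S|=\operatorname{tr}(\Pi ZH)+\operatorname{tr}\{(Z-\Pi Z)H\}\le d+\sqrt{nT_d}\,\|H\|_F.$$
If $E|S|\ge2d$, this and (16) give the lower bound $\sigma^2d^2/(nT_d)$.

Suppose instead that $E|S|<2d$. Put $B=\|\omega\|_\infty^2\|\phi\|_{L^1}^2$ and $c_0=\|\omega\|^2/(8B)$. Choose $j_\omega$ so that $d\ge1$ and $\|P_j\omega\|^2\ge\|\omega\|^2/2$ for all $j\ge j_\omega$. Each squared scaling coefficient of $\omega$ is at most $B2^{-j}$. Summing over those that the fit sets to zero gives
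$$E\|\hat\omega-\omega\|^2\ge\|P_j\omega\|^2-B2^{-j}E|S|\ge\|\omega\|^2/4.\qquad∎$$

## REFERENCES

Ball, K. (1989), "Volumes of Sections of Cubes and Related Problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, Berlin: Springer, pp. 251–260.

Dalalyan, A. S., Hebiri, M., and Lederer, J. (2017), "On the Prediction Performance of the Lasso," *Bernoulli*, 23, 552–581.

Grasmair, M., Haltmeier, M., and Scherzer, O. (2008), "Sparse Regularization With $\ell^q$ Penalty Term," *Inverse Problems*, 24, 055020.

Koltchinskii, V., and Minsker, S. (2014), "$L_1$-Penalization in Functional Linear Regression With Subgaussian Design," *Journal de l'École polytechnique – Mathématiques*, 1, 269–330.

Leng, C., Lin, Y., and Wahba, G. (2006), "A Note on the Lasso and Related Procedures in Model Selection," *Statistica Sinica*, 16, 1273–1284.

Pathak, R., and Ma, C. (2024), "On the Design-Dependent Suboptimality of the Lasso," arXiv:2402.00382.

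Reiss, P. T., Huo, L., Zhao, Y., Kelly, C., and Ogden, R. T. (2015), "Wavelet-Domain Regression and Predictive Inference in Psychiatric Neuroimaging," *The Annals of Applied Statistics*, 9, 1076–1101.

Tibshirani, R. (1996), "Regression Shrinkage and Selection via the Lasso," *Journal of the Royal Statistical Society*, Series B, 58, 267–288.

Tibshirani, R. J. (2013), "The Lasso Problem and Uniqueness," *Electronic Journal of Statistics*, 7, 1456–1490.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Yang, Y. (2005), "Can the Strengths of AIC and BIC Be Shared? A Conflict Between Model Identification and Regression Estimation," *Biometrika*, 92, 937–950.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017), "Optimal Prediction for Sparse Linear Models? Lower Bounds for Coordinate-Separable M-Estimators," *Electronic Journal of Statistics*, 11, 752–799.

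Zhao, Y., Chen, H., and Ogden, R. T. (2015), "Wavelet-Based Weighted LASSO and Screening Approaches in Functional Linear Regression," *Journal of Computational and Graphical Statistics*, 24, 655–675.

Zhao, Y., Ogden, R. T., and Reiss, P. T. (2012), "Wavelet-Based LASSO in Functional Linear Regression," *Journal of Computational and Graphical Statistics*, 21, 600–617.

Zou, H., Hastie, T., and Tibshirani, R. (2007), "On the 'Degrees of Freedom' of the Lasso," *The Annals of Statistics*, 35, 2173–2192.
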